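# A Short Convergence Proof for the Separating Plane Method with Additional Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Vorontsova's convergence theorem for the projective separating plane method with additional clipping. The objective is a finite convex function on $\mathbb R^n$ with $f(0)=0$ and $-\min f<\Omega$, where $\Omega$ is a parameter of the method. If the record values did not converge to the optimum, the projection inequality would make the trial points both bounded and uniformly separated, which is impossible. The subgradient stored after a shortened step is understood to solve the clipped support problem on which the method is based. A two-dimensional example shows that an arbitrary subgradient would not suffice.

**Key-Words:** Non-smooth convex optimization, separating plane algorithms, conjugate function, clipping, convergence

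## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and not necessarily differentiable. Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

which is assumed to have a solution. In terms of the conjugate function $f^*(g)=\sup_x\{gx-f(x)\}$, its optimal value is $-\omega_*$, where $\omega_*=f^*(0)$.

The separating plane algorithms (SPA) of Nurminski [1, 2] compute $\omega_*$ from inner and outer approximations of the epigraph of $f^*$. Vorontsova [3] added a step that clips off the upper part of this epigraph and amounts to a line search. Further developments of methods with additional cuts appear in [4–6]. An idealized method, which projects onto the epigraph itself instead of a polyhedron inside it, is analysed in [7].

The main theorem of [3] states that the record values of the clipped method converge to $\omega_*$. Its proof shows by a case analysis that the distance to the inner approximation decreases, and refers to [1] for the case without clipping. It then uses quadratic estimates and two arguments by contradiction to show that this distance tends to zero.

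The proof below substitutes two points into the projection inequality. The first substitution bounds the trial points, and the second keeps them apart. We need neither monotonicity of the distances nor estimates of their decrease, and we use no convergence result for the standard SPA. Boundedness of the iterates and subgradients is not assumed.

The closing compactness argument is the classical one for cutting-plane methods, due to Cheney and Goldstein [8] and Kelley [9]; compare also Elzinga and Moore [10]. The contribution here is to show that the projection inequality supplies both of its ingredients, with or without clipping. The full texts of [1, 2, 4–6] were not available to us, so the comparison of proofs above refers to [3].

Sect. 2 describes the algorithm, and Sect. 3 proves its convergence. The example in Sect. 4 explains why the choice of subgradient matters. Sect. 5 sums up.

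## 2 Algorithm

We write $gx$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{epi}f^*=\{(g,t):t\ge f^*(g)\}$. This set is closed and convex. Three textbook facts about a finite convex function $f$ will be used [11, Theorems 23.5, 23.9, 24.7].

- **(a)** $f(x)+f^*(g)\ge gx$, with equality exactly when $g\in\partial f(x)$.
- **(b)** The subdifferential of $s\mapsto f(sy)$ at $\theta$ is $\{hy:h\in\partial f(\theta y)\}$.
- **(c)** The subgradients of $f$ are bounded on bounded sets.

Let $f(0)=0$, so that $\omega_*\ge0$, and fix $\Omega>\omega_*$. Given a trial point $y$ and a level $\bar v\ge\omega_*$, the method of [3] seeks a new point of $\operatorname{epi}f^*$ from the *clipped support problem*

$$\max\{gy-t:\ (g,t)\in\operatorname{epi}f^*,\ t\le\bar v\}. \tag{2}$$

It does so by means of the line search

$$\min_{0<\theta\le1}\varphi(\theta),\qquad \varphi(\theta)=\frac{f(\theta y)+\bar v}{\theta}. \tag{3}$$

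In the following **algorithmic scheme**, $p_i=(g_i,f^*(g_i))$. By (a), this pair is computed from $x_i$, $f(x_i)$ and $g_i$.

**Step 0.** Choose $x_0\in\mathbb R^n$ and $g_0\in\partial f(x_0)$. Put $k=1$.

**Step 1.** Form the record and the inner approximation:

$$\omega_k=\max_{i<k}\{-f(x_i)\},\qquad D_k=\operatorname{co}\{(0,\Omega),p_0,\dots,p_{k-1}\}\subset\operatorname{epi}f^*.$$

**Step 2.** Let $z_k=(u_k,r_k)\in\mathbb R^n\times\mathbb R$ be the vector from $(0,\omega_k)$ to its projection onto $D_k$.

**Step 3.** Take the trial point $y_k=-u_k/r_k$.

**Step 4.** Find the least $\bar v_k$ such that $(0,\bar v_k)\in\operatorname{co}\{p_0,\dots,p_{k-1}\}$. If there is none, put $\theta_k=1$ and go to Step 6.

**Step 5.** Let $\theta_k$ solve (3) with $y=y_k$ and $\bar v=\bar v_k$.

**Step 6.** Put $x_k=\theta_ky_k$.

**Step 7.** Choose $g_k\in\partial f(x_k)$. If $\theta_k=1$, any choice is allowed. If $\theta_k<1$, choose it so that $p_k$ solves (2) with $y=y_k$ and $\bar v=\bar v_k$.

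**Step 8.** Increase $k$ by one and return to Step 1.

Two details have been made explicit. The vertex $(0,\Omega)$ is taken from the convergence proof in [3]. Also, [3] introduces the clipping step as problem (2), but its Step 7 says only $g_k\in\partial f(x_k)$. We read that step as storing a solution of (2). For differentiable $f$ the two readings agree, by Lemma 1 below. For non-smooth $f$ the theorem would be false with an arbitrary subgradient (Sect. 4).

Let us check that the steps can be carried out. Since $D_k\subset\operatorname{epi}f^*$, we have $\omega_k\le\omega_*\le\bar v_k$. The projection in Step 2 satisfies the usual inequality

$$u_kg+r_k(t-\omega_k)\ge\|z_k\|^2\qquad\text{for all }(g,t)\in D_k. \tag{4}$$

If $z_k\ne0$, the choice $(g,t)=(0,\Omega)$ gives $r_k>0$, as Step 3 requires. If $z_k=0$, then $(0,\omega_k)\in\operatorname{epi}f^*$, so $\omega_k=\omega_*$.

The minimum in (3) is attained when $\bar v_k>0$, because then $\varphi(\theta)\to+\infty$ as $\theta\downarrow0$. It can thus fail to be attained only when $\bar v_k=\omega_*=0$, and in that event we take the optimal point $x_k=0$. In either degenerate situation the method stops with a solution of (1), and the record keeps the value $\omega_*$ from then on.

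It remains to justify Step 7.

**Lemma 1** *Let $\bar v\ge\omega_*$, let $\theta<1$ solve (3), and put $x=\theta y$. Then (2) is solvable. Every solution has the form $(g,f^*(g))$ with $g\in\partial f(x)$ and $gy\ge gx\ge0$.*

**Proof:** By (a), each feasible point of (2) satisfies

$$\theta(gy-t)=(gx-t)+(1-\theta)t\le f(x)+(1-\theta)\bar v,$$

with equality exactly when $g\in\partial f(x)$ and $t=f^*(g)=\bar v$.

Equality is attained. Indeed, $f(sy)\ge s\varphi(\theta)-\bar v$ for $0<s\le1$, with equality at the interior point $s=\theta$. Hence (b) gives $h\in\partial f(x)$ with $hy=\varphi(\theta)$, and $f^*(h)=\theta\varphi(\theta)-f(x)=\bar v$.

Every solution therefore gives equality. So $gx=f(x)+\bar v\ge0$ and $gy=gx/\theta\ge gx$. □

Since $x_k=y_k$ when $\theta_k=1$, every iteration satisfies

$$g_kx_k\le g_ky_k. \tag{5}$$

## 3 Convergence Analysis

We now prove Theorem 1 of [3]. Its hypothesis $\omega_*\ll\Omega$ is needed only in the form $\omega_*<\Omega$.

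**Theorem 1** *Let $f$ be a finite convex function on $\mathbb R^n$ with $f(0)=0$ and $\omega_*=-\min f<\Omega<\infty$. Then, for every starting point, the records of the algorithm of Sect. 2 satisfy $\lim_{k\to\infty}\omega_k=\omega_*$.*

**Proof:** The records are non-decreasing and at most $\omega_*$. Suppose that their limit $\bar\omega$ is less than $\omega_*$, so that the method never stops. The compact segment $\{0\}\times[\omega_1,\bar\omega]$ is disjoint from the closed set $\operatorname{epi}f^*$, which contains every $D_k$. Hence $\|z_k\|\ge\rho$ for some $\rho>0$ and all $k$. Dividing (4) by $r_k$ and using $z_k=r_k(-y_k,1)$, we obtain

$$t-\omega_k-gy_k\ \ge\ \rho\sqrt{1+\|y_k\|^2}\qquad\text{for all }(g,t)\in D_k. \tag{6}$$

Substitute $(g,t)=(0,\Omega)$ into (6). This gives $\|y_k\|\le(\Omega-\omega_1)/\rho$. The points $x_k=\theta_ky_k$ are then bounded as well, and by (c) we have $\|g_k\|\le L$ for some $L>0$.

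Next substitute $(g,t)=p_i$, where $1\le i<k$. By $-\omega_k\le f(x_i)$, (a) and (5),

$$\rho\ \le\ f^*(g_i)+f(x_i)-g_iy_k\ =\ g_i(x_i-y_k)\ \le\ g_i(y_i-y_k)\ \le\ L\|y_i-y_k\|.$$

Thus any two terms of the bounded sequence $(y_k)$ are at least $\rho/L$ apart. This contradicts the Bolzano–Weierstrass theorem. □

**Remark 1** The proof uses Steps 4–7 only through the relations $x_k\in[0,y_k]$, $g_k\in\partial f(x_k)$ and (5). It therefore covers the method without clipping, where $x_k=y_k$, and any clipping levels $\bar v_k\ge\omega_*$. Moreover, $D_k$ may be replaced by any larger closed convex subset of $\operatorname{epi}f^*$, such as $D_k+\{0\}\times\mathbb R_+$.

**Remark 2** Suppose that the oracle returns a subgradient over which we have no control. It is then enough to overshoot the line-search minimizer, by any amount. Indeed, let $\theta_k<\theta\le1$ and $g\in\partial f(\theta y_k)$, and let $h\in\partial f(\theta_ky_k)$ be as in the proof of Lemma 1. Monotonicity of the subdifferential gives $gy_k\ge hy_k\ge0$. So (5) holds for $x_k=\theta y_k$ and $g_k=g$, and the same proof gives convergence. Directional conditions on the subgradient at the end of a line search are familiar from Wolfe's method [12].

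## 4 A Numerical Example

We show by exact computation that Step 7 cannot accept an arbitrary subgradient. Let $n=2$, $\Omega\ge5$ and

$$f(x)=\max\{-x^1,\ x^1-4,\ 3x^1+x^2-4\}.$$

Then $f(0)=0$. The first two pieces give $f\ge-2$, and $f(2,-4)=-2$, so $\omega_*=2$. Suppose that the oracle returns the gradient of the first active piece, and that Step 7 always stores this answer.

Start from $x_0=(3,-7)$. Then $f(x_0)=-1$, $p_0=(1,0,4)$ and $\omega_1=1$.

*Iteration 1.* The projection of $(0,0,1)$ onto $D_1$ is $p_0$, as one sees by checking (4) at the two vertices. So $z_1=(1,0,3)$ and $y_1=(-\tfrac13,0)$. The problem in Step 4 is infeasible, and $x_1=y_1$. We get $f(x_1)=\tfrac13$, $p_1=(-1,0,0)$ and $\omega_2=1$.

*Iteration 2.* The projection of $(0,0,1)$ onto $D_2$ is $\tfrac3{10}p_0+\tfrac7{10}p_1$, again by (4). So $z_2=(-\tfrac25,0,\tfrac15)$ and $y_2=(2,0)$. Step 4 gives $\bar v_2=2$, and

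$$\varphi(\theta)=\max\{2/\theta-2,\ 6-2/\theta\}$$

has the unique minimizer $\theta_2=\tfrac12$. Hence $x_2=(1,0)$ and $f(x_2)=-1$. The set $\partial f(x_2)$ is the segment joining $(-1,0)$ and $(3,1)$, and the oracle returns $g_2=(-1,0)$.

Now $p_2=p_1$, $D_3=D_2$ and $\omega_3=\omega_2$. Iteration 2 repeats forever, and $\omega_k=1<\omega_*$ for all $k\ge1$. The solution of (2) corresponds instead to the subgradient $(1,\tfrac12)$, which satisfies (5).

The argument in [3] also depends on the choice of subgradient. Its last part uses an inequality which in our notation reads $g_ky_k-f^*(g_k)\ge-\omega_{k+1}$. This follows from (a) and (5), and it fails at iteration 2 above.

## 5 Conclusions

For a finite convex function with $f(0)=0$ and $-\min f<\Omega$, convergence of the separating plane method with additional clipping follows from the projection inequality and compactness. The vertex $(0,\Omega)$ bounds the trial points, and the stored pairs separate them. The only requirement on the subgradient after clipping is inequality (5), which holds for every solution of the clipped support problem and cannot simply be dropped.

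## References

[1] E. A. Nurminski, *Numerical Methods of Convex Optimization*, Nauka, Moscow, 1991 (in Russian).

[2] E. A. Nurminski, Separating plane algorithms for convex optimization, *Math. Program.* 76, 1997, pp. 373–391.

[3] E. A. Vorontsova, A projective separating plane method with additional clipping for non-smooth optimization, *WSEAS Trans. Math.* 13, 2014, pp. 115–121.

[4] E. A. Vorontsova and E. A. Nurminski, Synthesis of cutting and separating planes in a nonsmooth optimization method, *Cybernet. Systems Anal.* 51, 2015, pp. 619–631.

[5] E. A. Vorontsova, Extended separating plane algorithm and NSO-solutions of PageRank problem, in *Discrete Optimization and Operations Research*, Lecture Notes in Comput. Sci. 9869, Springer, 2016, pp. 547–560.

[6] E. A. Nurminski, Multiple cuts in separating plane algorithms, in *Discrete Optimization and Operations Research*, Lecture Notes in Comput. Sci. 9869, Springer, 2016, pp. 430–440.

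[7] E. A. Nurminski, A conceptual conjugate epi-projection algorithm of convex optimization: superlinear, quadratic and finite convergence, arXiv:1801.08011, 2018.

[8] E. W. Cheney and A. A. Goldstein, Newton's method for convex programming and Tchebycheff approximation, *Numer. Math.* 1, 1959, pp. 253–268.

[9] J. E. Kelley, Jr., The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.* 8, 1960, pp. 703–712.

[10] J. Elzinga and T. G. Moore, A central cutting plane algorithm for the convex programming problem, *Math. Program.* 8, 1975, pp. 134–145.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Program. Study* 3, 1975, pp. 145–173.
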